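\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{\Large\scshape Sharp character bounds for unitary groups\\ and commutators with a fixed matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $0<\beta\le1$ and let $V_N\in\U(N)$, with $N\to\infty$. We prove that $\chi(V_N)=o(\chi(1)^\beta)$, uniformly over the irreducible characters of degree greater than one, if and only if $\tr V_N^j=o(N^{j\beta})$ for $1\le j\le1/\beta$. This gives the best exponent in the character bound for every unitary matrix, up to an additive $o(1)$. It also answers the unitary counterpart of a question of Dubach on permutations: for Haar distributed $U$, the spectrum of $[U,V_N]$ approaches that of a Haar element of $\SU(N)$ in total variation exactly when $\tr V_N=o(\sqrt N)$ and $\tr V_N^2=o(N)$. Finally, we prove cutoff for the random walk on $\SU(N)$ generated by any conjugacy class with $N^{1-o(1)}\le|\tr V_N|\le(1-\eps)N$, for fixed $\eps>0$.
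\end{abstract}

\section{Random commutators}

\subsection{General introduction}

Let $\sigma$ be a uniform element of a compact group and $\tau$ a fixed element. When does the conjugacy class of $[\sigma,\tau]=\sigma\tau\sigma^{-1}\tau^{-1}$ look uniform? In the symmetric group $\mathfrak S_N$, Dubach \cite{Dubach} used Gaussian matrices to compute the law of the number of cycles of $[\sigma,\tau]$ for three cycle types. He asked whether this law is close to that for a uniform even permutation as soon as $\tau$ has few fixed points. His third example, a fixed-point-free involution, shows that $2$-cycles matter too. Write $f_j$ for the number of $j$-cycles of $\tau$. The following result is the model for ours.

\begin{theorem}[Teyssier, Th\'evenin {\cite[Theorem 1.10]{TT}}]
Suppose that $\tau\in\mathfrak S_N$ has no fixed point. The cycle type of $[\sigma,\tau]$ approaches that of a uniform even permutation in total variation if and only if $f_2=o(N)$.
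\end{theorem}

The same authors conjecture that the general criterion is $f_1=o(\sqrt N)$ and $f_2=o(N)$. These are questions about characters. Indeed
\[
\E\,\chi([\sigma,\tau])=\frac{|\chi(\tau)|^2}{\chi(1)}
\]
for every irreducible $\chi$, so one needs to know when $|\chi(\tau)|$ is small compared with $\chi(1)^{1/2}$. For $\mathfrak S_N$, the basic bounds of the form $|\chi(\tau)|\le\chi(1)^{\beta}$ are due to Larsen and Shalev \cite{LS}; see also \cite{TT,OTT}. Teyssier \cite{Teyssier} conjectures that the sharp exponent is governed by $J(\tau)=\max_j\frac{\log f_j}{j\log N}$, and proves the corresponding bound for characters of bounded level.

\medskip
This paper treats the same questions in the unitary group, where the traces of powers play the part of the cycle counts. There, Avni, Glazer and Larsen \cite[Theorem 3.6]{AGL} proved $|\chi(V)|\le\chi(1)^\beta$, with an exponent between $7/8$ and $1$, when the spectrum of $V$ splits into two large separated parts and $\chi(1)\ge e^{CN^2\log N}$. The recent preprint \cite{CE} contains further estimates for compact Lie groups, including bounds for hook characters of $\U(N)$. Commutators of two independent Haar matrices are studied in \cite{PBN}. To our knowledge, the optimal exponent had not been determined. We determine it for all matrices, with no restriction on the degree of the character. We make no new claim about $\mathfrak S_N$.

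\medskip
The results are stated next, followed by some elementary lemmas. The main proofs occupy Section \ref{sec:char}.

\subsection{Results}

Matrices depend on $N$, which tends to infinity, possibly along a subsequence; we omit the index. Let $\mathscr X_N$ be the set of irreducible characters of $\U(N)$ of degree greater than one, taken up to multiplication by powers of the determinant. Equivalently, these are the nontrivial irreducible characters of $\SU(N)$. They all have degree at least $N$.

\begin{theorem}\label{thm:main}
Fix $0<\beta\le1$ and let $V\in\U(N)$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\tr V^j=o(N^{j\beta})$ for every integer $1\le j\le1/\beta$.
\item[(ii)] $\displaystyle\sup_{\chi\in\mathscr X_N}|\chi(V)|/\chi(1)^\beta\to0$.
\item[(iii)] $\displaystyle\sum_{\chi\in\mathscr X_N}\big(|\chi(V)|/\chi(1)^\beta\big)^q\to0$ for every fixed $q>0$.
\end{enumerate}
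The same is true if $\beta$ depends on $N$ and stays in a compact subset of $(\frac1m,\frac1{m-1}]$, for a fixed integer $m\ge2$.
\end{theorem}

Thus finitely many traces control all the characters. In terms of exponents, this reads as follows.

\begin{corollary}\label{cor:exponent}
Uniformly over $V\in\U(N)$,
\begin{equation}\label{eq:exponent}
\sup_{\chi\in\mathscr X_N}\frac{\log^+|\chi(V)|}{\log\chi(1)}=\max_{j\ge1}\frac{\log^+|\tr V^j|}{j\log N}+o(1).
\end{equation}
\end{corollary}

For example, every traceless unitary matrix satisfies $|\chi(V)|\le\chi(1)^{1/2+o(1)}$. If $V$ is the matrix of a permutation $\tau$, the right side of \eqref{eq:exponent} is $J(\tau)+o(1)$. The proof uses compactness and gives no rate for the $o(1)$.

\medskip
The case $\beta=1/2$ of Theorem \ref{thm:main} settles the commutator problem.

\begin{theorem}\label{thm:commutator}
Let $V\in\U(N)$ be deterministic and $U$ Haar distributed. Let $\mathbf P$ be the law of the spectrum of $[U,V]$, and $\mathbf Q$ that of a Haar element of $\SU(N)$. Then $d_{\mathrm{TV}}(\mathbf P,\mathbf Q)\to0$ if and only if
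\begin{equation}\label{eq:criterion}
\tr V=o(\sqrt N)\qquad\text{and}\qquad\tr V^2=o(N).
\end{equation}
In that case $d\mathbf P/d\mathbf Q$ exists for large $N$, and $\|d\mathbf P/d\mathbf Q-1\|_{L^2(\mathbf Q)}\to0$.
\end{theorem}

A permutation matrix has $\tr V=f_1$ and $\tr V^2=f_1+2f_2$, so \eqref{eq:criterion} is then the criterion conjectured in \cite{TT} for $\mathfrak S_N$.

\medskip
More generally, given $V_1,\dots,V_t\in\SU(N)$ and independent Haar matrices $U_1,\dots,U_t$, set
\begin{equation}\label{eq:Z}
Z=U_1V_1U_1^{-1}\cdots U_tV_tU_t^{-1}.
\end{equation}
We say that $Z$ \emph{mixes in $L^p$} if, for large $N$, it has a density $F$ with respect to Haar measure on $\SU(N)$, and $\|F-1\|_p\to0$.

\begin{theorem}\label{thm:products}
Fix $t\ge2$.
\begin{enumerate}
\item[(a)] Suppose that each $V_i$ satisfies (i) with a fixed exponent $\beta_i\in(0,1]$. If $\sum_i(1-\beta_i)\ge1$, then $Z$ mixes in $L^2$. If $\sum_i(1-\beta_i)\ge2$, then $Z$ mixes in $L^\infty$.
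\item[(b)] If $V_1=\dots=V_t=V$, the total variation distance from the law of $Z$ to Haar measure tends to $0$ if and only if $V$ satisfies (i) with $\beta=1-1/t$.
\end{enumerate}
\end{theorem}

When $|\tr V|=N^{1-o(1)}$, the upper bound in \eqref{eq:exponent} is trivial. The last sentence of Theorem \ref{thm:main} still leads to the mixing time.

\begin{theorem}\label{thm:cutoff}
Fix $\eps,\delta\in(0,1)$. Let $V\in\SU(N)$ satisfy $N^{1-o(1)}\le|\tr V|\le(1-\eps)N$, take all the $V_i$ equal to $V$, and put
\[
t_*=\frac{\log N}{\log(N/|\tr V|)}.
\]
If $t\ge(1+\delta)t_*$, then $Z$ mixes in $L^2$. If $t\le(1-\delta)t_*$, the total variation distance from the law of $Z$ to Haar measure tends to $1$.
\end{theorem}

Classes with $|\tr V|=(1-o(1))N$ are not covered by Theorem \ref{thm:cutoff}. The cutoff results of Rosenthal \cite{Rosenthal} and Hough and Jiang \cite{HJ}, for plane rotations in $\mathrm{SO}(N)$, concern classes of that kind.

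\subsection{First elementary facts}

Let $x_1,\dots,x_N$ be the eigenvalues of $V$. We index irreducible characters by sets of integers $\La=\{l_1>\dots>l_N\}$, with highest weight $\lambda_j=l_j-N+j$. Weyl's formulas are
\begin{equation}\label{eq:weyl}
\chi_\La(V)=\frac{\det(x_i^{l_j})}{\det(x_i^{N-j})},\qquad d_\La:=\chi_\La(1)=\prod_{i<j}\frac{l_i-l_j}{j-i}.
\end{equation}
Identities derived from the first formula extend to repeated eigenvalues by continuity. The trivial character corresponds to $\La_0=\{0,\dots,N-1\}$. Translating $\La$ changes neither $|\chi_\La(V)|$ nor $d_\La$. The symmetric function identities used below are in \cite[Chapter I]{Macdonald}.

The first lemma is of a known type; compare \cite{GLM}.

\begin{lemma}\label{lem:zeta}
For every fixed $q>0$, $\sum_{\chi\in\mathscr X_N}\chi(1)^{-q}\to0$.
\end{lemma}

\begin{proof}
Up to translation, $\La$ is determined by the gaps $n_k=l_k-l_{k+1}\ge1$. The arithmetic-geometric mean inequality gives $d_\La\ge\prod_kn_k^{w_k}$, where
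\[
w_k=\sum_{i\le k<j}\frac1{j-i}\ge\max\Big(\log\frac N2,\ \frac{\min(k,N-k)}2\Big).
\]
So the sum is at most $\prod_k\zeta(qw_k)-1$. This tends to $0$, because $\sum_k2^{-qw_k}\to0$ by dominated convergence.
\end{proof}

Write $E_V(z)=\det(1+zV)=\sum_ke_kz^k$ and $1/E_V(-z)=\sum_kh_kz^k$, and set
\[
A(a)=\inf_{0<\rho<1}\rho^{-a}\max_{|z|=\rho}|E_V(z)|^{-1},\qquad
B(b)=\inf_{0<\rho<1}\rho^{-b}\max_{|z|=\rho}|E_V(z)|.
\]
For an integer $u\notin\La_0$, reducing $z^u$ modulo the characteristic polynomial of $V$ gives coefficients such that
\begin{equation}\label{eq:reduce}
x_i^u=\sum_{v\in\La_0}c(u,v)\,x_i^v\qquad(1\le i\le N).
\end{equation}

\begin{lemma}\label{lem:hook}
With $a=\operatorname{dist}(u,\La_0)$ and $b=\min(v,N-1-v)$,
\[
|c(u,v)|\le a(b+1)A(a)B(b).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:weyl}, $c(u,v)$ is, up to sign, the value at $V$ of the character indexed by $(\La_0\setminus\{v\})\cup\{u\}$. The reflection $l\mapsto N-1-l$ conjugates characters and preserves $a$ and $b$, so we may assume that $u=N-1+a$. With $k=N-1-v$, the character is the hook Schur function
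\[
s_{(a,1^k)}=\sum_{i=0}^k(-1)^ih_{a+i}e_{k-i}=\sum_{i=1}^a(-1)^{i-1}h_{a-i}e_{k+i}.
\]
Take $\rho,\rho'\in(0,1)$, and let $M=\max_{|z|=\rho}|E_V|^{-1}$ and $M'=\max_{|z|=\rho'}|E_V|$. Cauchy's estimates give $|h_i|\le M\rho^{-i}$ and $|e_{N-i}|=|e_i|\le M'\rho'^{-i}$. If $k=b$, use the first sum when $\rho'\le\rho$ and the second otherwise. If $k=N-1-b$, use the second, noting that $|e_{k+i}|=|e_{b+1-i}|$. In each case there are at most $a(b+1)$ terms, all bounded by $MM'\rho^{-a}\rho'^{-b}$.
\end{proof}

The next lemma sharpens the argument of \cite[Section 3]{AGL}. We use many arcs instead of two, and a Euclidean embedding instead of the triangle inequality.

\begin{lemma}\label{lem:arcs}
Let $M\ge2$ be an integer and $0<\xi\le1$. If each arc of length $2\pi/M$ contains at most $\xi N$ eigenvalues of $V$, then $|\chi_\La(V)|\le e^{C_MN^2}d_\La^{\,\xi}$ for all $\La$, where $C_M$ depends only on $M$.
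\end{lemma}

\begin{proof}
Cut the circle at $M$ equally spaced points, and let $\delta_i$ be the distance from $x_i$ to the nearest cut. By averaging over rotations, we can place the cuts so that $\sum_i\log(2/\delta_i)=O_M(N)$. Eigenvalues in different arcs satisfy $|x_i-x_j|\ge\delta_i$, so the product of all such differences is at least $e^{-O_M(N^2)}$. Apply the Laplace expansion to the numerator in \eqref{eq:weyl}, with rows grouped by arcs. It has at most $M^N$ terms. Bounding the characters of the smaller unitary groups by their degrees, we get
\[
|\chi_\La(V)|\le e^{O_M(N^2)}\max\ d_{\La_1}\cdots d_{\La_M}.
\]
The maximum is over partitions of $\La$ into $M$ sets of size at most $\xi N$.

For a set $\La'$ of at most $N$ integers, put
\[
\mathcal I(\La')=\sum_{\{l,l'\}\subset\La'}\log\Big(1+\frac{|l-l'|}N\Big).
\]
Each factor $\frac{l_i-l_j}{j-i}$ lies between $\frac12$ and $\frac N{j-i}$ times $1+\frac{l_i-l_j}N$. Since $\sum_{k\le N}\log(N/k)\le N$,
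\begin{equation}\label{eq:energy}
|\log d_{\La'}-\mathcal I(\La')|\le N^2 .
\end{equation}
Now $\log(1+|x|)=\int_0^\infty(1-e^{-s|x|})e^{-s}\,ds/s$, and $e^{-s|x|}$ is positive definite. By Schoenberg's theorem there are Euclidean vectors $(\mathbf z_l)_{l\in\La}$ with $\|\mathbf z_l-\mathbf z_{l'}\|^2=\log(1+|l-l'|/N)$. For $\La'\subset\La$ we then have
\[
\mathcal I(\La')=|\La'|\,\min_{\mathbf z}\sum_{l\in\La'}\|\mathbf z_l-\mathbf z\|^2.
\]
Using the minimizer for $\La$ in each $\La_k$ gives $\sum_k\mathcal I(\La_k)\le\xi\,\mathcal I(\La)$. The lemma follows from \eqref{eq:energy}.
\end{proof}

\section{Characters and lozenge tilings}\label{sec:char}

Fix an integer $m\ge2$. For $W\in\U(n)$, write
\[
\eta(W)=\frac2n\sum_{j=1}^{m-1}|\tr W^j|.
\]
The main step towards Theorem \ref{thm:main} is the following estimate.

\begin{proposition}\label{prop:large}
Suppose that $\eta(V)\to0$, and fix $\delta>0$. For large $N$ and all $\La$,
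\[
\log|\chi_\La(V)|\le\Big(\frac1m+\delta\Big)\log d_\La+\delta N^2 .
\]
\end{proposition}

The difficult case is $\log d_\La\asymp N^2$, where a loss of $e^{CN^2}$ as in Lemma \ref{lem:arcs} destroys the exponent. The degree $d_\La$ counts lozenge tilings, and $\chi_\La(V)$ counts the same tilings with complex weights. We will show that cancellation divides the local entropy by at least $m$, whatever the local slope.

We describe tilings by paths. Define
\begin{gather*}
\mathcal R(s,w)=\int_0^{2\pi}\big(\log|1+e^{s+i\theta}|+w\big)_+\frac{d\theta}{2\pi},\\
S(f,g)=\inf_{s,w\in\R}\big(\mathcal R(s,w)-sg-wf\big),\qquad(f,g)\in\Delta:=\{0\le g\le f\le1\}.
\end{gather*}
By Jensen's formula, $\mathcal R$ is the Ronkin function of the lozenge model with weights $1,e^w,e^{s+w}$. Its Legendre dual $S$ is the entropy per lozenge when the three types have proportions $1-f$, $f-g$ and $g$ \cite[Section 3]{KOS}. The function $S$ is continuous and concave on $\Delta$, and vanishes on the boundary.

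\begin{theorem}[Cohn, Kenyon, Propp]\label{thm:CKP}
Let $Y,Y'$ be sets of integers in $[0,CN]$, with $C$ fixed. Let $\mathcal Z_N\ge1$ be the number of families of non-intersecting paths from $Y$ to $Y'$ with $N$ steps in $\{0,1\}$. Suppose that $\frac1N\sum_{y\in Y}\delta_{y/N}\to\nu$ and $\frac1N\sum_{y\in Y'}\delta_{y/N}\to\nu'$ weakly. Let $(f,g):[0,1]\times\R\to\Delta$ be measurable and compactly supported, with
\begin{equation}\label{eq:continuity}
\int\varphi(1,\cdot)\,d\nu'-\int\varphi(0,\cdot)\,d\nu=\iint(f\,\partial_t\varphi+g\,\partial_x\varphi)\,dt\,dx
\end{equation}
for all smooth $\varphi$. Then $\liminf N^{-2}\log\mathcal Z_N\ge\iint S(f,g)\,dt\,dx$.
\end{theorem}

This is the lower bound in the variational principle of \cite{CKP}; see \cite[Lectures 5--10]{Gorin} for lozenges. The domain is a parallelogram with dents along two opposite sides. Equation \eqref{eq:continuity} says that $(-g,f)$ is the gradient of a height function with the required boundary values.

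\medskip
All the cancellation in the difficult case comes from the next lemma. The bound on $\omega$ in its proof is a case of a classical differential subordination theorem going back to Suffridge, and we prove it by Jack's argument; see \cite{MillerMocanu}.

\begin{lemma}\label{lem:sub}
Let $W\in\U(n)$ and $\eta=\eta(W)$. For $|z|=\rho<1$,
\begin{equation}\label{eq:pointwise}
\frac{1+\eta}m\log(1-\rho^m)-\eta\le\frac1n\log|E_W(z)|\le\frac1m\log(1+\rho^m)+2\eta.
\end{equation}
Moreover, for all $s,w\in\R$,
\begin{equation}\label{eq:ronkin}
\int_0^{2\pi}\Big(\frac1n\log|E_W(e^{s/m+i\theta})|+\frac wm\Big)_+\frac{d\theta}{2\pi}\le\frac1m\mathcal R(s,w)+2\eta.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu$ be the empirical spectral measure of $W$ and $c_j=\int x^j\,d\mu$. Let $\nu$ be the positive measure with density $\eta-2\operatorname{Re}\sum_{j=1}^{m-1}c_j\bar x^j$ with respect to the uniform probability on the circle. Then $\mu'=(\mu+\nu)/(1+\eta)$ is a probability measure whose moments of orders $1,\dots,m-1$ vanish. Hence
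\[
\omega(z)=\exp\Big(m\int\log(1+xz)\,d\mu'(x)\Big)-1
\]
is holomorphic in the unit disc, omits the value $-1$, and vanishes to order at least $m$ at $0$.

We claim that $|\omega|<1$. Otherwise, let $z_0$ have least modulus among the points where $|\omega|=1$. On the disc $|z|\le|z_0|$, the function $|\omega(z)/z^m|$ is maximal at $z_0$. So $\kappa=z_0\omega'(z_0)/\omega(z_0)$ is real and at least $m$. Logarithmic differentiation gives
\[
m\int\frac{xz_0}{1+xz_0}\,d\mu'(x)=\kappa\,\frac{\omega(z_0)}{1+\omega(z_0)}.
\]
The left side has real part less than $m/2$, and the right side has real part $\kappa/2$. This contradiction proves the claim. The Schwarz lemma now gives $|\omega(z)|\le|z|^m$.

Since $\int\log(1+xz)\,d\nu=\sum_{j=1}^{m-1}(-1)^jc_jz^j/j$, we have
\[
\Big|\frac1n\log|E_W(z)|-\frac{1+\eta}m\log|1+\omega(z)|\Big|\le\eta.
\]
As $|1+\omega|\le2$, it follows that $\frac1n\log|E_W|\le\frac1m\log|1+\omega|+2\eta$. This proves \eqref{eq:pointwise}.

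Let $s<0$. The function $\zeta\mapsto(\log|1+\zeta|+w)_+$ is subharmonic. The map $\omega$ fixes $0$ and sends the disc of radius $e^{s/m}$ into the disc of radius $e^s$. By Littlewood's subordination principle, the mean of $(\log|1+\omega|+w)_+$ on the circle $|z|=e^{s/m}$ is at most $\mathcal R(s,w)$. This is \eqref{eq:ronkin} for $s<0$. The case $s>0$ follows from $|E_W(z)|=|z|^n|E_W(1/\bar z)|$ and $\mathcal R(s,w)=\mathcal R(-s,s+w)$, and the case $s=0$ by continuity.
\end{proof}

For $a\ge1$ and $0\le b<N/2$, put
\[
\Phi(a)=a\log\Big(1+\frac Na\Big)+N\log\Big(1+\frac aN\Big),\qquad
\Psi(b)=b\log\frac Nb+(N-b)\log\frac N{N-b}.
\]
Here $\Psi(0)=\log B(0)=0$. Taking $\rho^m=a/(N+a)$ and $\rho^m=b/(N-b)$ in \eqref{eq:pointwise} gives, with $\eta=\eta(V)$,
\begin{equation}\label{eq:AB}
\log A(a)\le\frac{1+\eta}m\Phi(a)+\eta N,\qquad\log B(b)\le\frac1m\Psi(b)+2\eta N.
\end{equation}

\subsection{Proof of Proposition \ref{prop:large}: characters of large degree}

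We first treat sets $\La$ of diameter $O(N)$.

\begin{lemma}\label{lem:bounded}
Suppose that $\eta(V)\to0$, and fix an integer $R\ge1$. Uniformly over $\La\subset[-RN,RN]$,
\[
\log|\chi_\La(V)|\le\frac1m\log d_\La+o(N^2).
\]
\end{lemma}

\begin{proof}
It suffices to take any sequence of such sets with $\chi_\La(V)\ne0$, and to prove the bound along a subsequence. After a translation, $\lambda$ is a partition with $\lambda_1\le L:=2RN$. For finite sets of integers of equal size, let
\[
D_W(X,X')=\det\big(e_{y'-y}(W)\big)_{y\in X,\,y'\in X'}.
\]
Put $Y=\{0,\dots,L-1\}$ and $Y'=\{\lambda_i'+L-i:1\le i\le L\}$, where $\lambda'$ is the conjugate partition. The dual Jacobi--Trudi identity gives $\chi_\La(V)=D_V(Y,Y')$. By the Lindstr\"om--Gessel--Viennot lemma, $d_\La$ is the number $\mathcal Z_N$ of Theorem \ref{thm:CKP}.

\medskip
\emph{Cutting into cells.} Sort the eigenvalues by argument and deal them cyclically into $T=\lfloor\sqrt N\rfloor$ diagonal blocks $W_1,\dots,W_T$, of sizes $n_k=\sqrt N+O(1)$. The distribution function of the arguments in each block is within $O(N^{-1/2})$ of that for $V$. Therefore $\max_k\eta(W_k)\to0$. Since $E_V=\prod_kE_{W_k}$, the Cauchy--Binet formula gives
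\[
D_V(Y,Y')=\sum\prod_{k=1}^TD_{W_k}(Y_{k-1},Y_k).
\]
The sum is over sequences $Y=Y_0,Y_1,\dots,Y_T=Y'$ of $L$-element sets of integers in $[0,L+N)$. It has at most $2^{(L+N)T}$ terms.

Cover $[0,L+N)$ by consecutive half-open intervals $I$ of length $M=\lceil N^{3/4}\rceil$. The Laplace expansion, with rows grouped by intervals, reads
\[
D_{W_k}(Y_{k-1},Y_k)=\sum\pm\prod_ID_{W_k}(Y_{k-1}\cap I,\,Y_{k,I}).
\]
Only partitions of $Y_k$ into sets $Y_{k,I}\subset I+[0,n_k]$ contribute. There are at most $2^L$ of them, because $n_k\le M$. Keeping the largest term of the full expansion, we obtain sets for which
\begin{equation}\label{eq:cells}
|\chi_\La(V)|\le e^{O(N^{3/2})}\prod_{k,I}|D_{k,I}|,\qquad D_{k,I}:=D_{W_k}(Y_{k-1}\cap I,\,Y_{k,I})\ne0.
\end{equation}

\medskip
\emph{One cell.} Fix $(k,I)$ and write $n=n_k$ and $P=|Y_{k-1}\cap I|$. As $D_{k,I}\ne0$, there is a bijection $Y_{k-1}\cap I\to Y_{k,I}$ that moves each point by an amount in $[0,n]$. Let $J\in[0,nP]$ be the total displacement.

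Let $M'=M+n$ and $z=e^{s/m+i\theta}$. Consider the circulant matrix of size $M'$ whose entry at $(y,y+j)$ is $e^{nw/m}z^je_j(W_k)$ for $0\le j\le n$, all other entries being zero. For $y\in I$, $y'\in I+[0,n]$ and $0\le j\le n$, the congruence $y'-y\equiv j\pmod{M'}$ forces $y'-y=j$. So $e^{nwP/m}z^JD_{k,I}$ is, up to sign, a minor of this matrix.

Any minor is bounded by the product of the singular values that exceed $1$. Here the singular values are $e^{nw/m}|E_{W_k}(z\zeta)|$ with $\zeta^{M'}=1$. Thus
\[
\log|D_{k,I}|+\frac{sJ+nwP}m\le\sum_{\zeta^{M'}=1}\Big(\log|E_{W_k}(z\zeta)|+\frac{nw}m\Big)_+ .
\]
Average over $\theta$, apply \eqref{eq:ronkin}, and take the infimum over $s$ and $w$. We obtain
\[
\log|D_{k,I}|\le\frac{nM'}m\,S\Big(\frac P{M'},\frac J{nM'}\Big)+2nM'\eta(W_k)
=\frac{nM}m\Big(S\Big(\frac PM,\frac J{nM}\Big)+o(1)\Big).
\]
The $o(1)$ is uniform over the cells, since $S$ is uniformly continuous and $n/M\to0$.

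\medskip
\emph{Passing to the limit.} Let $t_k=(n_1+\dots+n_k)/N$. Define $(f_N,g_N)$ to be $(P/M,J/(nM))$ on the rectangle $[t_{k-1},t_k)\times N^{-1}I$, and $0$ outside these rectangles. By \eqref{eq:cells},
\begin{equation}\label{eq:entropy}
N^{-2}\log|\chi_\La(V)|\le\frac1m\iint S(f_N,g_N)+o(1).
\end{equation}
Follow each point of $Y$ through the bijections above, and apply Taylor's formula at each step. For smooth $\varphi$, this gives
\[
\frac1N\sum_{y\in Y'}\varphi\Big(1,\frac yN\Big)-\frac1N\sum_{y\in Y}\varphi\Big(0,\frac yN\Big)=\iint(f_N\,\partial_t\varphi+g_N\,\partial_x\varphi)+O(N^{-1/4}).
\]
Pass to a subsequence along which the rescaled counting measures of $Y$ and $Y'$ converge, and $(f_N,g_N)$ converges weakly in $L^2$ to some $(f,g)$. The limit is compactly supported, takes values in $\Delta$, and satisfies \eqref{eq:continuity}. Since $S$ is continuous and concave, $\iint S$ is weakly upper semicontinuous. With Theorem \ref{thm:CKP},
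\[
\limsup\iint S(f_N,g_N)\le\iint S(f,g)\le\liminf N^{-2}\log d_\La .
\]
Together with \eqref{eq:entropy}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:large}]
For $|\zeta|=1$,
\[
\frac1N\sum_{i=1}^N\Big|\sum_{j=0}^{m-1}(x_i\bar\zeta)^j\Big|^2\le m+m\,\eta(V),
\]
and the $i$-th term is close to $m^2$ when $x_i$ is close to $\zeta$. So Lemma \ref{lem:arcs} applies for large $N$, with $\xi=\frac1m+\frac\delta2$ and a fixed $M$; we may assume that $\delta<1$. This proves the proposition when $\log d_\La\ge KN^2$, where $K=2C_M/\delta$.

Assume now that $\log d_\La\le KN^2$. We reduce to Lemma \ref{lem:bounded} by removing the distant points of $\La$. Translate $\La$ so that $0$ is a median. Each $l\in\La$ is then at distance at least $|l|$ from at least half of the points. By \eqref{eq:energy},
\[
\sum_{l\in\La}\log(1+|l|/N)\le\frac4N\,\mathcal I(\La)\le K'N,\qquad K'=4(K+1).
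\]
Let $p_k$ be the proportion of points with $|l|>2^kN$. Then $\sum_{k\ge1}p_k\le2K'$. Fix $\eps\in(0,1)$. Since the harmonic series diverges, there is a $k\ge1$, bounded in terms of $K'$ and $\eps$, such that $kp_k\le\eps$. Put
\[
R=2^{k+1},\qquad\mathcal O=\{l\in\La:|l|>RN\},\qquad\Sigma=N\sum_{l\in\mathcal O}\log(|l|/N).
\]
Then $|\mathcal O|\le\eps N/k$ and $\Sigma\le K'N^2$.

For $l\in\mathcal O$, use Lemma \ref{lem:hook}, the bounds \eqref{eq:AB}, and $\Phi(a)\le N\log(|l|/N)+2N$ for $a\le|l|$. They give
\[
\log\sum_{v\in\La_0}|c(l,v)|\le\Big(\frac1m+o(1)\Big)N\log(|l|/N)+CN,
\]
with $C$ absolute. Substitute \eqref{eq:reduce} in the columns of \eqref{eq:weyl} indexed by $\mathcal O$. We find an $N$-element set $\La'\subset[-RN,RN]$, obtained by replacing $\mathcal O$ with points of $\La_0$, such that
\begin{equation}\label{eq:out1}
\log|\chi_\La(V)|\le\log|\chi_{\La'}(V)|+\frac\Sigma m+C\eps N^2+o(N^2).
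\end{equation}

Next we compare the degrees. Up to a constant depending only on $N$, $\log d_\La$ is the sum of $\log(|l-l'|/N)$ over pairs in $\La$. The pairs in $\La'$ that contain a new point contribute at most $|\mathcal O|N\log(2R)\le3\eps N^2$. In $\La$, each $l\in\mathcal O$ is at distance at least $|l|/2$ from the points in $[-RN/2,RN/2]$, and there are at least $(1-\eps)N$ of these. The negative terms involving $l$ add up to at least $-2N$, because the points are distinct integers. Hence
\begin{equation}\label{eq:out2}
\log d_\La\ge\log d_{\La'}+(1-\eps)\Sigma-6\eps N^2.
\end{equation}
As $R$ is bounded, Lemma \ref{lem:bounded} applies to $\La'$. With \eqref{eq:out1} and \eqref{eq:out2}, it gives
\[
\log|\chi_\La(V)|\le\frac1m\log d_\La+(C+K'+6)\eps N^2+o(N^2).
\]
It remains to take $\eps$ small.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: all characters}

Call $\La$ \emph{centred} if $\lambda_{\lceil N/2\rceil}=0$. The centred sets other than $\La_0$ parametrize $\mathscr X_N$. Such a set contains $\lfloor N/2\rfloor$ and has as many points as $\La_0$ on each side of it. We can therefore write
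\[
\La\setminus\La_0=\{u_1,\dots,u_r\},\qquad\La_0\setminus\La=\{v_1,\dots,v_r\},
\]
with $u_i$ and $v_i$ on the same side. We call $r\ge1$ the \emph{rank} of $\La$. Put
\[
a_i=\operatorname{dist}(u_i,\La_0),\qquad b_i=\min(v_i,N-1-v_i),
\]
so that $|u_i-v_i|=a_i+b_i$. Finally, set
\[
\ell(x)=r\log(1+x/r),\qquad\mathcal L=\sum_{i=1}^r\big(\ell(a_i)+\ell(b_i)\big).
\]
Note that $\log(1+x)\le\ell(x)\le x$. The next lemma separates the $r$ hooks, much as the virtual degree does in \cite{LS}.

\begin{lemma}\label{lem:thin}
There is an absolute constant $C_0$ such that, for $0<\beta\le1$,
\[
\log\frac{|\chi_\La(V)|}{d_\La^{\,\beta}}\le\sum_{i=1}^r\Big(\log A(a_i)-\beta\Phi(a_i)+\log B(b_i)-\beta\Psi(b_i)\Big)+C_0\mathcal L.
\]
\end{lemma}

\begin{proof}
The $a_i$ are positive integers, each value occurs at most twice, and $\ell(a)\ge\min(a,r)\log2$. Hence $r^2=O(\mathcal L)$. By \eqref{eq:weyl} and \eqref{eq:reduce}, $|\chi_\La(V)|=|\det(c(u_i,v_j))|$. Expanding this determinant and applying Lemma \ref{lem:hook} to its $r!$ terms gives
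\[
\log|\chi_\La(V)|\le\sum_i\big(\log A(a_i)+\log B(b_i)\big)+O(\mathcal L).
\]

Dividing the Vandermonde product of $\La$ by that of $\La_0$ gives
\[
d_\La=\mathcal C\,\prod_{i=1}^ra_i\binom{N+a_i-1}{a_i}\binom{N-1}{b_i},\qquad
\mathcal C=\frac{\prod_{i<j}|u_i-u_j|\,|v_i-v_j|}{\prod_{i,j}|u_i-v_j|}.
\]
Let $k_j=a_j+b_j$. For $i<j$, we have $|u_i-v_j|\le|u_i-u_j|+k_j$ and $|u_j-v_i|\le|v_i-v_j|+k_j$. For fixed $j$, each value of $|u_i-u_j|$ occurs at most twice, and likewise for $|v_i-v_j|$. Therefore
\[
\mathcal C^{-1}\le\prod_{j=1}^rk_j\prod_{p=1}^r\Big(1+\frac{k_j}p\Big)^4\le\prod_{j=1}^r\binom{k_j+r}r^5.
\]
Since $\log\binom{k_j+r}r\le r+\ell(a_j)+\ell(b_j)$, we get $\log\mathcal C\ge-O(\mathcal L)$. By Stirling's formula,
\[
\log\Big[a\binom{N+a-1}a\Big]\ge\Phi(a)-O(\log(1+a)),\qquad
\log\binom{N-1}b\ge\Psi(b)-O(\log(1+b)).
\]
Thus $\log d_\La\ge\sum_i(\Phi(a_i)+\Psi(b_i))-O(\mathcal L)$, and the lemma follows.
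\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Whether or not $\beta$ varies, there are fixed $m\ge2$ and $\beta_0$ with $\frac1m<\beta_0\le\beta\le\frac1{m-1}$. Condition (i) then concerns the indices $j<m$.

Clearly (iii) implies (ii). Also (ii) implies (i), because $\tr V^j=\sum_{k=0}^{j-1}(-1)^ks_{(j-k,1^k)}(V)$, and these hook characters have degrees in $[N,N^j]$ when $N>j$.

Assume (i). Then $\eta(V)\to0$. Fix $q>0$ and a large $T$. We claim that there is a $\theta>0$ such that, for large $N$ and all $r\le\theta N$,
\begin{equation}\label{eq:gain}
\log A(a)\le\beta\Phi(a)-T\ell(a),\qquad\log B(b)\le\beta\Psi(b)-T\ell(b)
\end{equation}
for all integers $a\ge1$ and $0\le b<N/2$. The case $b=0$ is trivial.

\medskip
\emph{Short hooks.} Let $K=e^{T+2}$. Choose $\gamma\in(0,\frac12)$ with $K\gamma^{\beta_0}\le\frac12$ and $K^m\gamma^{m\beta_0-1}\le1$. For $1\le k\le\gamma N$, take $\rho=K(k/N)^\beta\le\frac12$. On the circle $|z|=\rho$, the power series of $\log E_V$ gives, for large $N$,
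\[
\big|\log|E_V(z)|\big|\le\sum_{j=1}^{m-1}K^j\frac{|\tr V^j|}{N^{j\beta}}\,k^{j\beta}+N\rho^m\le2k.
\]
Here we used (i) and $j\beta\le1$. So $\log A(k)$ and $\log B(k)$ are at most $\beta k\log(N/k)-Tk$. Both $\Phi(k)$ and $\Psi(k)$ are at least $k\log(N/k)$, which proves \eqref{eq:gain} for arguments up to $\gamma N$.

\medskip
\emph{Long hooks.} On their domains, $\Phi(k)$ and $\Psi(k)$ are at least $N\log(1+k/N)$. For $k\ge\gamma N$, \eqref{eq:AB} therefore gives
\[
\log A(k)\le\Big(\frac1m+o(1)\Big)\Phi(k),\qquad\log B(k)\le\Big(\frac1m+o(1)\Big)\Psi(k),
\]
uniformly in $k$. Since $\ell(k)$ increases with $r$, we also have, for $r\le\theta N$ and $\theta<1$,
\[
\frac{\ell(k)}{N\log(1+k/N)}\le\theta\Big(1+\frac{\log(1/\theta)}{\log(1+\gamma)}\Big).
\]
Choose $\theta$ so that the right side is at most $(\beta_0-\frac1m)/(2T)$. This completes the proof of \eqref{eq:gain}.

\medskip
\emph{Small rank.} If $r\le\theta N$, Lemma \ref{lem:thin} and \eqref{eq:gain} give
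\[
\frac{|\chi_\La(V)|}{d_\La^{\,\beta}}\le e^{-(T-C_0)\mathcal L}\le\prod_{i=1}^r\big[(1+a_i)(1+b_i)\big]^{-(T-C_0)}.
\]
Raise this to the power $q$, and sum over all nonempty finite sets $\{u_i\}\subset\mathbb Z\setminus\La_0$ and all sets $\{v_i\}\subset\La_0$. The characters of rank at most $\theta N$ contribute to (iii) at most
\[
4\Pi_T(\Pi_T-1),\qquad\text{where }\ \Pi_T=\prod_{k\ge2}\big(1+k^{-q(T-C_0)}\big)^2 .
\]

\medskip
\emph{Large rank.} If $r>\theta N$, then $k>\theta N/2$ of the $u_i$ lie on one side of $\La_0$. So $\lambda_k\ge k$ or $\lambda_{N+1-k}\le-k$. As $\La$ is centred, \eqref{eq:weyl} gives
\[
d_\La\ge(1+k/N)^{kN/2}\ge e^{cN^2},\qquad c=c(\theta)>0.
\]
Put $\delta'=\frac12(\beta_0-\frac1m)$. Proposition \ref{prop:large}, with $\delta(1+1/c)=\delta'$, shows that $|\chi_\La(V)|/d_\La^{\,\beta}\le d_\La^{-\delta'}$ for large $N$. By Lemma \ref{lem:zeta}, these characters contribute $o(1)$.

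\medskip
The limit superior of the sum in (iii) is thus at most $4\Pi_T(\Pi_T-1)$. This tends to $0$ as $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exponent}]
The supremum and the maximum in \eqref{eq:exponent} lie in $[0,1]$. Take a sequence of matrices along which they converge, to $\alpha^*$ and $\alpha$ respectively. We must show that $\alpha^*=\alpha$. If $\alpha<\beta<\alpha^*$, then (i) holds and (ii) fails. If $\alpha^*<\beta<\alpha$, then (ii) holds, because $\chi(1)\ge N$. In this case (i) fails, because the indices $j>1/\beta$ contribute less than $\beta$ to the maximum. Both cases contradict Theorem \ref{thm:main}.
\end{proof}

\subsection{Proof of Theorems \ref{thm:commutator} and \ref{thm:products}: a fixed number of classes}

The law of the matrix $Z$ in \eqref{eq:Z} is invariant under conjugation. By Schur's lemma,
\begin{equation}\label{eq:fourier}
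\E\,\chi(Z)=\chi(1)\prod_{i=1}^t\frac{\chi(V_i)}{\chi(1)}.
\end{equation}
By the Peter--Weyl theorem, $Z$ has a density $F$ as soon as one of the following sums is finite, and
\begin{equation}\label{eq:PW}
\|F-1\|_2^2=\sum_{\chi\in\mathscr X_N}|\E\,\chi(Z)|^2,\qquad
\|F-1\|_\infty\le\sum_{\chi\in\mathscr X_N}\chi(1)\,|\E\,\chi(Z)|.
\end{equation}

For lower bounds we use concentration of measure \cite{Meckes}. A real function on $\U(N)^t$ that is $L$-Lipschitz for the $\ell^2$ sum of the Hilbert--Schmidt metrics exceeds its mean by $x$ with probability at most $e^{-cNx^2/L^2}$, where $c>0$ is absolute. Since $\tr Z$ is $2\sqrt{tN}$-Lipschitz, after changing $c$ we have
\begin{equation}\label{eq:conc}
\mathbb P\big(|\tr Z-\E\tr Z|\ge x\big)\le4e^{-cx^2/t}.
\end{equation}
Recall also that the trace $X$ of a Haar element of $\SU(N)$, with $N\ge3$, satisfies $\E X=\E X^2=0$ and $\E|X|^4=2$.

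\begin{proof}[Proof of Theorem \ref{thm:products}]
Under the first hypothesis of (a), \eqref{eq:fourier} bounds $|\E\chi(Z)|$ by $\prod_i|\chi(V_i)|/\chi(1)^{\beta_i}$. Under the second, the same product bounds $\chi(1)|\E\chi(Z)|$. So (a) follows from \eqref{eq:PW} and Theorem \ref{thm:main}. This includes the sufficiency in (b).

Conversely, suppose that the total variation distance tends to $0$. Then $\tr Z$ is tight. By \eqref{eq:conc}, its mean is bounded, and hence so is its fourth moment. Comparing with $X$, we get $\E\tr Z\to0$ and $\E(\tr Z)^2\to0$.

As $|\E\tr Z|=|\tr V|^t/N^{t-1}$, this gives $\tr V=o(N^{1-1/t})$. For $t\ge3$, that is all of (i). For $t=2$, apply \eqref{eq:fourier} to the characters $\frac12((\tr V)^2\pm\tr V^2)$, of degrees $N(N\pm1)/2$, and add the results. Using $\tr V=o(\sqrt N)$, we find
\[
\big|\E(\tr Z)^2\big|=\frac{|\tr V^2|^2}{N^2}+o(1).
\]
Hence $\tr V^2=o(N)$.
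\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:commutator}]
Multiplying by a scalar, we may assume that $V\in\SU(N)$. Take $t=2$, $V_1=V$ and $V_2=V^{-1}$. The spectrum of $Z$ has law $\mathbf P$. For conjugation-invariant laws, passing to the spectrum preserves total variation distances and the $L^2$ norms of densities. Sufficiency and the $L^2$ statement are therefore Theorem \ref{thm:products}(a) with $\beta_1=\beta_2=\frac12$. Necessity follows as in the previous proof, since the formulas for $|\E\tr Z|$ and $|\E(\tr Z)^2|$ are the same.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cutoff}: many classes}

We transfer the character bound from a product of several conjugates of $V$ back to $V$. A probabilistic transfer of this kind is used for $\mathfrak S_N$ in \cite{OTT}.

\begin{proof}[Proof of Theorem \ref{thm:cutoff}]
Let $\kappa=\log(N/|\tr V|)$, so that $\eps\le\kappa=o(\log N)$. If $t\le(1-\delta)t_*$, then $|\E\tr Z|\ge N^\delta$ and $t\le\eps^{-1}\log N$. By \eqref{eq:conc}, $|\tr Z|\to\infty$ in probability, whereas $X$ is tight. This proves the second assertion.

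For the first, write $d=\chi(1)$. There is a constant $C$ such that, for $N\ge C$, $W\in\U(N)$ and $C\le x\le\frac13\log N$,
\begin{equation}\label{eq:uniform}
|\tr W|\le Ne^{-x}\quad\Longrightarrow\quad\frac{|\chi(W)|}d\le d^{-(x-C)/\log N}\ \text{ for all }\chi\in\mathscr X_N.
\end{equation}
Indeed, a sequence of counterexamples with $C\to\infty$ would satisfy (i) but not (ii), for $\beta=1-(x-C)/\log N\in[\frac23,1]$.

Fix $K>C+2$. We claim that, for large $N$ and all $\chi\in\mathscr X_N$,
\begin{equation}\label{eq:ratio}
\frac{|\chi(V)|}d\le d^{-(1-(C+2)/K)\,\kappa/\log N}.
\end{equation}
If $\kappa\ge K$, this follows from \eqref{eq:uniform}. Assume that $\kappa<K$.

Suppose first that $\log d\ge N^2\sqrt{\log N}$. If an arc of length $2\pi/M$ contains a proportion $\xi$ of the eigenvalues, then $1-\eps\ge\xi\cos(\pi/M)-(1-\xi)$. So Lemma \ref{lem:arcs} applies with some $M$ and $\xi<1$ that depend only on $\eps$. For large $N$ it gives $|\chi(V)|/d\le d^{-(1-\xi)/2}$, which is stronger than \eqref{eq:ratio}.

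Suppose now that $\log d\le N^2\sqrt{\log N}$. Let $Z'$ be a product of $s=\lceil K/\kappa\rceil$ independent random conjugates of $V$. Then $K\le s\kappa\le2K$ and $|\E\tr Z'|=Ne^{-s\kappa}$. By \eqref{eq:conc}, $|\tr Z'|\le Ne^{1-s\kappa}$ outside an event of probability at most $4e^{-c'N^2}$, where $c'=c'(K,\eps)>0$. By \eqref{eq:fourier} and \eqref{eq:uniform},
\[
\Big(\frac{|\chi(V)|}d\Big)^s\le\frac{\E|\chi(Z')|}d\le d^{-(s\kappa-C-1)/\log N}+4e^{-c'N^2}\le d^{-(s\kappa-C-2)/\log N}.
\]
In the last step we used that the first term is the larger one for large $N$, and that $d^{1/\log N}\ge e$. Taking $s$-th roots proves \eqref{eq:ratio}.

Choose $K$ so large that $(1+\delta)(1-(C+2)/K)\ge1+\delta/2$. For $t\ge(1+\delta)t_*$, \eqref{eq:fourier} and \eqref{eq:ratio} give $|\E\chi(Z)|\le d^{-\delta/2}$. By \eqref{eq:PW} and Lemma \ref{lem:zeta}, $Z$ mixes in $L^2$.
\end{proof}

\end{document}
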